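# The manual annotation cost of plug-in rules for multi-label classification with a reject option

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-label classifiers that may leave some decisions to a human operator. Accuracy is the sample-wise $F_1$ measure on non-rejected decisions, cost is the number of rejected decisions, and labels may be arbitrarily dependent. We ask how much additional manual work is caused by the plug-in principle, that is, by deciding on the basis of $d$ posterior expectations, possibly estimated in $r$ successive stages.

Suppose that the Bayes rule is nearly perfect with $b$ rejections per sample, and that $d$ and the number of classes $N$ are sufficiently large polynomials in $b$. We prove that the worst-case cost of a nearly perfect plug-in rule is, up to logarithmic factors, $b^2$ with one stage and $b^{3/2}$ with two. A simple cascade attains $O(b^{1+1/r})$ for any fixed $r$, and $O(b\log b)$ with logarithmically many stages. No fixed number of stages attains $b^{1+o(1)}$. If the Bayes accuracy must be matched within a small constant on every distribution, the costs for one, two and three stages are instead $N$, $b^2$ and $b^{3/2}$, again up to logarithmic factors. The exact exponents for more stages remain open.

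**Keywords:** Multi-label classification, Reject option, Label dependence, Plug-in rule

## 1. Introduction

A reject option divides an annotation task between a classifier and a human operator. Pillai, Fumera and Roli [1] formalised it for multi-label (ML) problems: accuracy is computed on the decisions that the classifier takes, and is maximised under a bound on the cost of the other decisions. In single-label (SL) problems, one can solve the corresponding problem by plugging posterior estimates into Chow's rule [2]. The same principle was suggested in [1] for ML problems, but the rules adopted there were heuristic. Sample-wise accuracy measures were left to future work, and label dependence was discussed only qualitatively.

These issues are connected. The population versions of the micro and label-wise macro $F$ measures depend only on the $N$ marginal posteriors (see [1, Appendix A]). The sample-wise $F$ measure depends on the joint posterior, which has $2^N-1$ parameters. A plug-in classifier can estimate only a small summary of it. This leads to the following question:

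> If the Bayes rule needs $b$ manual decisions per sample to attain a given accuracy, how many does the best plug-in rule need?

We study this question for the sample-wise $F_1$ measure, in the worst case over distributions. The answer depends only logarithmically on the number of estimated quantities, but strongly on the number of *stages* in which they are estimated.

On the positive side, we give a cascade that selects the classes to reject by repeatedly estimating reweighted marginals. It assumes nothing about label dependence, and with logarithmically many stages it needs $O(b\log b)$ rejections for a fixed accuracy tolerance. On the negative side, we prove lower bounds for every choice of regression targets made before the distribution is known, even when their posterior expectations are available exactly. They show that the shortest versions of the cascade have the optimal exponent, and that every fixed number of stages incurs a polynomial overhead.

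Earlier work is reviewed in Sect. 2, and the results are stated in Sect. 3. Sects. 4 and 5 describe the upper and lower bounds, and Sect. 6 discusses their scope. The proofs are in the appendices.

## 2. Background

### 2.1. Plug-in rules for multi-label problems

Without rejections, the plug-in principle loses nothing. Dembczyński et al. [3] showed that $N^2+1$ posterior probabilities determine an optimal prediction for the sample-wise $F$ measure, under any label dependence. Zhang [4] recently proved that quadratic dimension is necessary for exactly calibrated convex surrogates. For the Jaccard measure, polynomially many posterior expectations suffice for any fixed regret [5].

With rejections, the closest result is due to Nguyen and Hüllermeier [6]. They compute Bayes-optimal partial predictions for a penalised sample-wise $F$ measure in time $O(N^3)$, assuming conditionally independent labels. Garcia et al. [7] studied least-squares surrogates for another family of losses with abstention. Neither work addresses the additional rejection budget that a plug-in rule needs under dependence.

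### 2.2. Related techniques

The stages of a plug-in rule are rounds of statistical queries [8] about one posterior, answered without error. Dagan and Feldman [9] proved one-round lower bounds for statistical queries in linear classification. Diakonikolas, Kane and Ren [10] used adaptive removal of frequent coordinates to learn disjunctions. The weights in our cascade come from the harmonic potential of greedy set covering [11], and the factor $b^{1/r}$ is analogous to the pass trade-off in streaming set cover [12].

Our lower bound uses two established ideas. The first is that Markov's inequality limits the ability of low-degree polynomials to detect a few non-zero coordinates [13]. The second is that a randomly hidden set of coordinates turns degree bounds into dimension bounds [14, 15, 16]. We combine them into a transformation that hides an entire problem from one stage of exact statistics and can be iterated (Property 3).

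## 3. A framework for the cost of plug-in rules

### 3.1. Decision function and performance measure

Let $X$ be the feature vector and $Y\subseteq[N]=\{1,\dots,N\}$ the set of relevant classes. A *decision* is a pair $(P,R)$ of disjoint sets. Classes in $P$ are declared relevant, those in $R$ are rejected, and the others are declared non-relevant. Following [1], rejected classes are excluded from the contingency table:

$$
F(Y;P,R)=\frac{2|Y\cap P|}{|P|+|Y\setminus R|}. \tag{1}
$$

We set $F=0$ if $P=\emptyset$, and write $A_x(P,R)=\mathbb E[F(Y;P,R)\mid X=x]$.

A decision function $f$, possibly randomised, has accuracy $A(f)=\mathbb E F$ and cost $\mathbb E|R|$. This cost is the approximated browsing cost of [1]. The Bayes accuracy-cost curve is

$$
A^*(b)=\sup\{A(f):\mathbb E|R|\le b\}.
$$

### 3.2. Plug-in schemes

An *$(r,d)$-scheme* $\Phi$ consists of arbitrary measurable regression targets $\varphi_1,\dots,\varphi_r$ with values in $\mathbb R^d$, fixed before the distribution is known. Its outputs are

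$$
u_j(x)=\mathbb E\big[\varphi_j(Y;u_1(x),\dots,u_{j-1}(x))\mid X=x\big],\qquad j=1,\dots,r .
$$

For instance, probabilistic binary relevance, the method of [3], and least-squares regression on a fixed label embedding are one-stage schemes in the limit of exact estimation.

Let $A_\Phi(B)$ be the supremum of the accuracy of decision functions that have cost at most $B$ and depend on $x$ only through $u_1(x),\dots,u_r(x)$. These functions may be randomised, and may be tuned to the distribution.

### 3.3. Main results

Throughout, $b\ge1$.

**Theorem 1 (cascades).** Let $r\ge1$, $\varepsilon\in(0,1)$, $c=b/\varepsilon$ and $B=r\lceil c(1+c)^{1/r}\rceil$.

(i) There is an $(r,2N)$-scheme such that, for every distribution,
$$A_\Phi(B)\ge 1-6\sqrt{1-A^*(b)}-\varepsilon .$$
Its decisions require only sorting and thresholding.

(ii) With $J=\lceil\log_2(1/\varepsilon)\rceil$, there is an $(r+1,(N+1)^{J+1})$-scheme such that $A_\Phi(B)\ge A^*(b)-2\varepsilon$ for every distribution.

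In particular, $r=\lceil\ln(1+c)\rceil$ gives $B=O(c\log(1+c))$.

To state the lower bounds, let $a_0=1$, $a_1=2$, $a_{j+1}=a_j+a_{j-1}$, and put

$$
e_r=1+\frac1{a_r-1},\qquad\text{so that}\qquad (e_1,e_2,e_3,e_4)=\left(2,\tfrac32,\tfrac54,\tfrac87\right).
$$

**Theorem 2 (lower bounds).** For every $\eta\in(0,1/2)$ there is $c_0>0$ with the following property. Let $\Phi$ be any $(r,d)$-scheme, and let $b\le B\le c_0^rN$.

(i) Suppose that $B\le c_0^r\,b^{e_r}/\ln^4(2d)$, or that $r=1$ and $B\le c_0b^2/\ln^2(2d)$. Then some distribution has
$$A^*(b)\ge1-\eta,\qquad A_\Phi(B)\le\eta .$$

(ii) Suppose that $r\ge2$ and $B\le c_0^r\,b^{e_{r-1}}/\ln^6(2d)$, or that $r=1$ and $\ln^2(2d)\le c_0b$. Then some distribution has
$$A^*(b)\ge\tfrac12-\eta,\qquad A_\Phi(B)\le\tfrac13+\eta .$$

For one stage, the dependence on $d$ in part (i) is also optimal.

**Theorem 3 (one stage).** For every $\eta\in(0,1/9]$ there is $C_0$ with the following property. If $C_0b\le B\le N$, there is a $(1,d)$-scheme with
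$$d\le C_0N^4\exp\big(C_0\,b/\sqrt B\big)$$
such that $A^*(b)\ge1-\eta$ implies $A_\Phi(B)\ge1-18\sqrt\eta$.

To summarise, fix $0<\eta\le1/400$ and $0<\varepsilon<1/6$, and consider two requirements, each imposed on all distributions:

- **(I)** $A^*(b)\ge1-\eta$ implies $A_\Phi(B)\ge1-18\sqrt\eta$.
- **(II)** $A_\Phi(B)\ge A^*(b)-\varepsilon$.

Table 1 gives the least budget $B\ge b$ with which some scheme meets them. Its entry $N$ is attained by the last stage of Theorem 1(ii) alone, rejecting every class not declared relevant.

| Stages | Requirement (I) | Requirement (II) |
|---|---|---|
| 1 | $b^2$ | $N$ |
| 2 | $b^{3/2}$ | $b^2$ |
| 3 | between $b^{5/4}$ and $b^{4/3}$ | $b^{3/2}$ |
| fixed $r\ge4$ | between $b^{e_r}$ and $b^{1+1/r}$ | between $b^{e_{r-1}}$ and $b^{1+1/(r-1)}$ |

*Table 1: Optimal manual annotation cost, up to polylogarithmic factors. Here $N\ge b^3$, both $N$ and $d$ are polynomial in $b$, and $d$ is at least as large as Theorem 1 requires.*

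Two further consequences concern requirement (I).

First, for one stage, $N\ge b^3$, $d\ge N^5$ and large $b$, Theorems 2 and 3 determine the optimal budget up to a constant factor:
$$B=\Theta\big(b+b^2/\log^2d\big).$$

Second, in the setting of Table 1, a budget $b\,\mathrm{polylog}(b)$ requires $\Omega(\log\log b)$ stages. Indeed, if $r\le\log\log b$, Theorem 2 forces $b^{1/(a_r-1)}\le\mathrm{polylog}(b)$, and $a_r\le2^r$.

## 4. Implementation of the reject option by a cascade

Rejecting a relevant class matters most when few other relevant classes remain unrejected. Algorithm 1 weights each occurrence of a class accordingly, and recomputes the weights after each batch of rejections.

---

**Algorithm 1.** Selection of the classes to reject for a sample $x$.

*Input:* the number of stages $r$ and a parameter $c\ge1$.

1. Set $m=\lceil c(1+c)^{1/r}\rceil$ and $H_0=\emptyset$.
2. For $j=1,\dots,r$, estimate
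$$w^j_k=\mathbb E\left[\frac{I[k\in Y\setminus H_{j-1}]}{1+|Y\setminus H_{j-1}|}\;\middle|\;X=x\right],\qquad k\in[N].$$
Form $H_j$ by adding to $H_{j-1}$ the $m$ remaining classes with the largest estimates, or all of them if fewer remain.
3. Return $H=H_r$.

---

The set $H$ competes with all rejection sets at once, whichever classes are declared relevant.

**Property 1.** Let $\bar e$ be the average over the stages of the $\ell_1$ error in estimating $w^j$. For every posterior and every decision $(P,R)$,

$$
A_x(P,H\setminus P)\ge A_x(P,R)-\frac{|R|}{c}-(1+c)^{1/r}\,\bar e .
$$

With $r\ge\ln(1+c)$ stages, estimation errors are therefore amplified by a factor of less than 3.

It remains to choose $P$. When high accuracy is attainable, thresholding the marginals is enough.

**Property 2.** Let $t\in(0,1]$ and $P=\{k:\Pr[k\in Y\mid x]\ge1-t\}$. For every decision $(P^*,R^*)$,

$$
1-A_x(P,R^*\setminus P)\le t+\frac8t\big(1-A_x(P^*,R^*)\big).
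$$

At lower accuracies, we use one more stage to choose $P$. Both properties and Theorem 1 are proved in Appendix A. Theorem 3 is proved in Appendix E.

## 5. Lower bounds for arbitrary plug-in schemes

We construct posteriors that produce identical outputs at every stage, but require different decisions.

The basic step replaces each class of a given problem with a block of new classes, and adds a small *core* of classes that the Bayes rule can afford to reject. Relevant core classes camouflage the relevant classes in the blocks. A perturbation of small probability then removes all information about the original problem from one stage of statistics.

Let $\mathcal Z(n,s)$ be the family of subsets of $[n]$ with at most $s$ elements.

**Property 3.** Let $\delta\in(0,1/16]$, $D=\lceil2\log_2((d+1)/\delta)\rceil$ and $L=\lceil88D^2/\delta^3\rceil$. Take integers satisfying

$$
K\ge2,\qquad 1\le s\le n\le s^2,\qquad n'\ge Ln\max(s,K),\qquad s'\ge Ln,
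$$

and put $m=(1-1/K)n'/n$. For every $\varphi:\mathcal Z(n',s')\to\mathbb R^d$, there are a partition $G_0,G_1,\dots,G_n$ of $[n']$ and distributions $\Lambda_z$ on $\mathcal Z(n',s')$, indexed by $z\in\mathcal Z(n,s)$, such that:

(a) $|G_0|\le2n'/K$, and $m/2\le|G_i|\le2m$ for $i\ge1$.

(b) $\mathbb E_{\Lambda_z}\varphi$ does not depend on $z$.

(c) $\Lambda_z$ is within total variation distance $3\delta$ of a product distribution $\mu_z$. Under $\mu_z$, every class has probability at most $\delta$, and each class in $G_i$, $i\ge1$, has probability $I[i\in z]/(\delta m)$.

Since (b) holds for every input $z$, the input may itself be a hard problem for the remaining stages. Iteration replaces $(n,s)$ with roughly $(ns,n)$, which produces the Fibonacci numbers $a_r$. Property 3 is proved in Appendices B and C, and Theorem 2 in Appendix D.

## 6. Discussion and contributions

We have given a rejection rule with guarantees under arbitrary label dependence, and bounded the manual work that any plug-in scheme needs in the worst case. The bounds match in exponent for one and two stages under requirement (I), and for up to three stages under requirement (II). Closing the other gaps in Table 1 is an open problem.

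The phenomenon depends on the convention of [1] that rejected decisions are excluded from the accuracy. Suppose that they are instead counted as correct. The measure becomes $2|Y\cap(P\cup R)|/(M-v)$, where $M=|P|+2|Y|$ and $v=|Y\setminus R|\le M/2$. The geometric expansion in Appendix A then estimates the accuracy of every decision within $\varepsilon$ from one stage of $N^{O(\log(1/\varepsilon))}$ statistics.

The lower bounds do not cover regression targets chosen after inspecting the distribution, or methods that train decisions directly. We also make no claim of efficient decoding for Theorem 1(ii) or Theorem 3, both of which use exhaustive search.

## Appendix A. Analysis of the cascade

Expectations are conditional on $X=x$ until the proof of Theorem 1.

**Proof of Property 1.** We may assume $P\ne\emptyset$ and $|R|<c$, since otherwise the claim is trivial. Put

$$
Z=1+|Y\setminus R|,\qquad T_j=|(Y\cap R)\setminus H_j|.
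$$

Replacing $R$ with $H\setminus P$ increases the denominator of (1) by at most $T_r$. That denominator was at least $Z$, so $F$ decreases by at most $T_r/(Z+T_r)$.

Let $\epsilon_j$ be the $\ell_1$ error at stage $j$. Every class in $R\setminus H_j$ has an estimate no larger than those of the $m$ classes just selected. Since $\sum_kw^j_k\le1$ and $|R|\le m$, it follows that

$$
\sum_{k\in R\setminus H_j}w^j_k\le |R|/m+\epsilon_j .
$$

Moreover, $1+|Y\setminus H_{j-1}|\le Z+T_{j-1}$. Hence

$$
\mathbb E\frac{T_j}{Z+T_{j-1}}\le\frac{|R|}m+\epsilon_j. \tag{A.1}
$$

The sequence $T_j$ is non-increasing and $T_0\le c$. The inequality of arithmetic and geometric means gives

$$
\frac1r\sum_{j=1}^r\frac{T_j}{Z+T_{j-1}}
\ge\frac{T_r}{Z+T_r}\cdot\frac1r\sum_{j=1}^r\frac{Z+T_j}{Z+T_{j-1}}
\ge\frac{T_r}{Z+T_r}\,(1+c)^{-1/r}.
$$

Take expectations, and use (A.1) and the definition of $m$. ∎

**Proof of Property 2.** Let $\eta_x=1-A_x(P^*,R^*)$. We may assume $\eta_x\le t/4$, so that $p=|P^*|>0$. For any decision with $P\ne\emptyset$, the counts on non-rejected classes satisfy

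$$
1-F=\frac{FP+FN}{|P|+TP+FN}. \tag{A.2}
$$

For $(P^*,R^*)$, this is at least $(FP^*+FN^*)/(2p+FN^*)$. Therefore

$$
\mathbb E\,FP^*\le2p\eta_x,\qquad \mathbb E\frac{FN^*}{2p+FN^*}\le\eta_x .
$$

Each class in $P^*\setminus P$ contributes more than $t$ to $\mathbb E\,FP^*$. Thus $|P^*\setminus P|\le2p\eta_x/t\le p/2$, and $|P|\ge p/2$.

The decision $(P,R^*\setminus P)$ has $FN\le FN^*+|P^*\setminus P|$. By (A.2),

$$
1-F\le\frac{FP}{|P|}+\frac{|P^*\setminus P|}{|P|}+\frac{FN^*}{|P|+FN^*}.
$$

The expectations of these terms are at most $t$, $4\eta_x/t$ and $4\eta_x$. ∎

**Proof of Theorem 1.** Run Algorithm 1 with exact weights. It rejects at most $rm=B$ classes per sample. Let $f^*$ be any decision function of cost at most $b$.

For (i), estimate the marginals in the first stage as well, and choose $P$ as in Property 2. Averaging Properties 1 and 2 over $x$ gives an accuracy of at least

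$$
1-t-\frac8t\big(1-A(f^*)\big)-\varepsilon .
$$

Let $A(f^*)$ tend to $A^*(b)=1-\eta$ and take $t=3\sqrt\eta$. If $\eta=0$, let $t\to0$. If $\eta>1/9$, the claim is trivial.

For (ii), fix $P\neq\emptyset$, and put $M=2|P|+|Y\setminus H|$ and $v=|P|-|Y\cap P\cap H|$. Then $0\le v\le M/2$, and

$$
F(Y;P,H\setminus P)=\frac{2|Y\cap P|}{M}\sum_{i\ge0}(v/M)^i .
$$

Keeping only the terms $i<J$ decreases the value by at most $\varepsilon$. For a fixed value of $|Y\setminus H|$, the truncated sum is a polynomial of degree at most $J$ in the class indicators. Its expectation is therefore determined by

$$
\Pr\big[S\subseteq Y,\ |Y\setminus H|=l\mid x\big],\qquad |S|\le J,\quad 0\le l\le N .
$$

Estimate these probabilities in stage $r+1$, and choose the $P$ that maximises the truncated expectation. This loses at most $\varepsilon$ relative to the best $P$ for $H$. Property 1, averaged over $x$, accounts for another $\varepsilon$. ∎

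## Appendix B. Auxiliary inequalities

V. A. Markov's inequality [17] implies that a polynomial $g$ of degree at most $\ell$ satisfies

$$
\max_{[-1,1]}|g^{(k)}|\le\frac{\ell^{2k}}{1\cdot3\cdots(2k-1)}\max_{[-1,1]}|g|.
$$

After rescaling, the coefficients of $q(t)=\sum_{k\le\ell}q_kt^k$ satisfy

$$
|q_k|\le\frac{(2\ell)^{2k}}{(2k)!}\max_{[0,1]}|q|. \tag{B.1}
$$

By the Hahn–Banach and Riesz theorems, the maximum in (B.1) can be replaced by $\int|q|\,d\lambda_{\ell,k}$, for a probability measure $\lambda_{\ell,k}$ on $[0,1]$ that does not depend on $q$.

**Lemma B.1.** Let $1\le s\le n$ be integers, let $\sigma>0$, and put
$$W=\Big\{w\in[0,1]^n:\sum_iw_i\le n/s\Big\}.$$
For each $\ell\ge1$ there is a positive measure $\nu_\ell$ on $W$, of mass at most $\cosh(\ell\sqrt{44s\sigma})-1$, such that

$$
|Q(\sigma\mathbf 1_z)-Q(0)|\le\int|Q|\,d\nu_\ell
$$

for every $z\in\mathcal Z(n,s)$ and every polynomial $Q$ of degree at most $\ell$.

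*Proof.* Let $S$ be a uniformly random subset of $[n]$ of size $a=\lceil n/(2s)\rceil\le n/s$. For $i\notin z$, let $\pi=\Pr[S\cap z\ne\emptyset\mid i\in S]$. This does not depend on $i$; set $\pi=0$ if $z=[n]$. Since $a-1\le(n-1)/(2s)$, a union bound gives $\pi\le1/2$.

Define $h(S)=n/a$ if $S$ meets $z$, and $h(S)=-(n/a)\pi/(1-\pi)$ otherwise. Checking each coordinate gives

$$
\mathbb E[h(S)\mathbf 1_S]=\mathbf 1_z,\qquad |h|\le2s .
$$

Let $Q_k$ be the homogeneous part of $Q$ of degree $k\ge1$, and $\tilde Q_k$ its symmetric multilinear form. For independent copies $S_1,\dots,S_k$ of $S$, multilinearity gives

$$
|Q_k(\mathbf 1_z)|\le(2s)^k\,\mathbb E\big|\tilde Q_k(\mathbf 1_{S_1},\dots,\mathbf 1_{S_k})\big|.
$$

For non-empty $E\subseteq[k]$, put $v_E=|E|^{-1}\sum_{i\in E}\mathbf 1_{S_i}\in W$. The polarisation identity reads

$$
\tilde Q_k(\mathbf 1_{S_1},\dots,\mathbf 1_{S_k})=\sum_E(-1)^{k-|E|}\frac{|E|^k}{k!}Q_k(v_E).
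$$

Here $|E|^k/k!\le e^k$, and $Q_k(v_E)$ is the coefficient of $t^k$ in $Q(tv_E)$. Hence

$$
\sigma^k|Q_k(\mathbf 1_z)|\le\frac{(8es\sigma\ell^2)^k}{(2k)!}\sum_E\mathbb E\int|Q(tv_E)|\,d\lambda_{\ell,k}(t).
$$

The right side integrates $|Q|$ against a measure on $W$ that depends on neither $Q$ nor $z$. Its mass is at most $(16es\sigma\ell^2)^k/(2k)!$. Sum over $1\le k\le\ell$ and use $16e<44$. ∎

## Appendix C. Hiding a problem from one stage

We prove Property 3. Put $\sigma=\delta/(44sD^2)$ and $\gamma=1/(\delta\sigma m)$. Since $m\ge L\max(s,K)/2$, we have $\gamma\le\delta s/\max(s,K)$.

Take $W$ and $\nu_\ell$ from Lemma B.1. As $\sqrt{44s\sigma}=\sqrt\delta/D$, the masses satisfy $|\nu_D|\le\delta$ and $|\nu_\ell|\le2^\ell-1$.

**A random partition.** Assign each class of $[n']$ independently to $G_0$ with probability $1/K$, and to each other $G_i$ with probability $(1-1/K)/n$. For $w\in W$, let $\mu^w$ be the product distribution in which the classes of $G_i$ have probability $\theta_i(w)$, where

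$$
\theta_i(w)=\gamma w_i\quad(i\ge1),\qquad
\theta_0(w)=\gamma(K-1)\Big(\frac1s-\frac1n\sum_iw_i\Big).
$$

All these probabilities lie in $[0,\delta]$. Averaged over the partition, the probability of each class is $\rho=\gamma(1-1/K)/s$, which does not depend on $w$.

For $k\in G_i$, put $\xi_k(w)=(\theta_i(w)-\rho)/\sqrt{\rho(1-\rho)}$. This is affine in $w$. For fixed $w$, the $\xi_k(w)$ are independent and centred, with variance at most

$$
\frac{\delta\rho-\rho^2}{\rho(1-\rho)}\le\frac1{16}.
$$

**Reduction to polynomials.** Let $\tau(Y)=Y$ if $|Y|\le s'$, and $\tau(Y)=\emptyset$ otherwise. Let $V$ be the span of the constant function and the coordinates of $\varphi\circ\tau$. Its dimension $v$ is at most $d+1$.

Use the inner product of the product distribution with all probabilities equal to $\rho$. The functions

$$
\chi_S(Y)=\prod_{k\in S}\frac{I[k\in Y]-\rho}{\sqrt{\rho(1-\rho)}},\qquad S\subseteq[n'],
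$$

form an orthonormal basis of all functions on $2^{[n']}$. Writing $g=\sum_S\hat g(S)\chi_S$, we get

$$
\mathbb E_{\mu^w}g=\sum_\ell Q_{g,\ell}(w),\qquad
Q_{g,\ell}(w)=\sum_{|S|=\ell}\hat g(S)\prod_{k\in S}\xi_k(w).
$$

Each $Q_{g,\ell}$ has degree at most $\ell$ in $w$. Over the random partition, distinct products of the $\xi_k(w)$ are orthogonal, so $\mathbb E\,Q_{g,\ell}(w)^2\le16^{-\ell}\|g\|_2^2$.

Choose an orthonormal basis $g_1,\dots,g_v$ of $V$, and put $E_\ell(w)=(\sum_iQ_{g_i,\ell}(w)^2)^{1/2}$. For all $g\in V$,

$$
|Q_{g,\ell}(w)|\le E_\ell(w)\|g\|_\infty,\qquad \mathbb E\,E_\ell(w)\le\sqrt{d+1}\,4^{-\ell}.
$$

Consequently, the quantity

$$
\Delta=\sum_{\ell>D}\int E_\ell\,d(\nu_D+\nu_\ell)
$$

has expectation at most $\sqrt{d+1}\,2^{-D}\le\delta^2/(d+1)$. Thus $\Delta\le\delta/(d+1)$ with probability at least $1-\delta$.

Every part has expected size at least $Ls/2$. By Chernoff's bound, all parts are within a factor of two of their expected sizes, except with probability at most $2(s^2+1)e^{-Ls/16}<1/2$. Fix a partition for which both events hold. This gives (a).

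**One measure for all inputs.** Put $\mu_z=\mu^{\sigma\mathbf 1_z}$, noting that $\sigma\mathbf 1_z\in W$. Its class probabilities are as stated in (c).

Apply Lemma B.1 to $\sum_{\ell\le D}Q_{g,\ell}$, and separately to each $Q_{g,\ell}$ with $\ell>D$. The first polynomial equals $\mathbb E_{\mu^w}g-\sum_{\ell>D}Q_{g,\ell}(w)$. Therefore, for all $g\in V$ and $z\in\mathcal Z(n,s)$,

$$
|\mathbb E_{\mu_z}g-\mathbb E_{\mu_\emptyset}g|\le\int\mathbb E_{\mu^w}|g|\,d\nu_D(w)+\Delta\|g\|_\infty. \tag{C.1}
$$

Choose $Y_1,\dots,Y_v\subseteq[n']$ maximising $|\det(g_i(Y_j))|$. By Cramer's rule, every evaluation functional on $V$ is a combination of the evaluations at the $Y_j$, with coefficients in $[-1,1]$. Hence $\|g\|_\infty\le\sum_j|g(Y_j)|$.

Let $\omega$ be the measure $\int\mu^w\,d\nu_D(w)$, with an additional mass $\Delta$ at each $Y_j$. Then $|\omega|\le2\delta$, the right side of (C.1) is at most $\int|g|\,d\omega$, and $\omega$ does not depend on $z$.

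**Exact cancellation.** By the Hahn–Banach theorem, for each $z$ there is a function $h_z$ with $|h_z|\le1$ and

$$
\mathbb E_{\mu_z}g-\mathbb E_{\mu_\emptyset}g=\int gh_z\,d\omega\qquad(g\in V).
$$

Taking $g=1$ shows that $\int h_z\,d\omega=0$. Hence

$$
\Lambda'_z=\frac{\mu_z+(1-h_z)\omega}{1+|\omega|}
$$

is a probability distribution within distance $2\delta$ of $\mu_z$. Under it, $g\in V$ has expectation $(\mathbb E_{\mu_\emptyset}g+\int g\,d\omega)/(1+|\omega|)$, independently of $z$. Let $\Lambda_z$ be its image under $\tau$. This gives (b).

Finally,

$$
\mathbb E_{\mu_z}|Y|\le2\rho n'=88D^2n/\delta^2\le\delta s'.
$$

Thus $\tau$ changes a sample of $\mu_z$ with probability at most $\delta$, which gives (c). ∎

## Appendix D. Proof of Theorem 2

**Parameters.** Set

$$
\delta=\frac{\eta}{26r},\qquad n=\Big\lceil\frac{4^{r+1}B}{\eta}\Big\rceil,\qquad K=\Big\lceil\frac{3\cdot2^rn}{b}\Big\rceil\le\frac{2^{r+2}n}b .
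$$

Let $L$ be the constant of Property 3 for dimension $2d$. Then $L=O_\eta(r^5\ln^2(2d))$.

For part (i), start from $n_0=s_0=K$. For part (ii), start from $n_0=s_0=1$ and $n_1=s_1=LK$. In both cases, continue with

$$
n_{j+1}=Ln_js_j,\qquad s_{j+1}=Ln_j .
$$

Every consecutive pair satisfies the hypotheses of Property 3. Induction gives $n_r=K^aL^{a_{r+1}-2}$, where $a=a_r$ in part (i) and $a=a_{r-1}$ in part (ii).

We need $n_r\le n$. If $a\ge2$, this holds whenever

$$
n\le\frac{b^{a/(a-1)}}{4^{r+2}L^\kappa},\qquad\kappa=\frac{a_{r+1}-2}{a-1}.
$$

In part (i), $\kappa\le2$, with $\kappa=1$ for $r=1$. In part (ii), $\kappa\le3$. The remaining case $a=1$ is part (ii) with $r=1$, where $b\ge8L$ suffices.

For sufficiently small $c_0$, the hypotheses of the theorem therefore imply both $n_r\le n$ and $n+2\le N$. Increase $n_r$ to $n$, as Property 3 permits, and write $\mathcal Z_j=\mathcal Z(n_j,s_j)$.

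**Eliminating the stages.** We use the classes $[n]$ and two further classes $\alpha_1,\alpha_2$. All our posteriors generate $Y=\{\alpha_i\}\cup Y'$ with $Y'\in\mathcal Z_r$. In part (i), $i=1$. In part (ii), $i$ is uniform on $\{1,2\}$, and the law of $Y'$ may depend on $i$.

Apply Property 3 to

$$
Y'\mapsto\big(\varphi_1(\{\alpha_1\}\cup Y'),\ \varphi_1(\{\alpha_2\}\cup Y')\big).
$$

This gives a kernel $\Lambda^r$ from $\mathcal Z_{r-1}$ to $\mathcal Z_r$. Whenever $Y'$ is generated through $\Lambda^r$, the output $u_1$ has the same value, whatever the input distributions are. The target $\varphi_2(\cdot\,;u_1)$ is thus fixed.

Average $\varphi_2(\{\alpha_i\}\cup Y';u_1)$ through $\Lambda^r$, for $i=1,2$. This gives a map from $\mathcal Z_{r-1}$ to $\mathbb R^{2d}$, to which we apply Property 3 again. Continuing, we obtain kernels $\Lambda^1,\dots,\Lambda^r$ such that all of $u_1,\dots,u_r$ are constant whenever $Y'$ is generated through their composition. Let $q_z$ be the law of $Y'$ on input $z\in\mathcal Z_0$.

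**The ideal process.** Replace each $\Lambda^j_z$ with the corresponding product distribution $\mu^j_z$. For oversized $z$, define $\mu^j_z$ by the same block probabilities and an empty sample of the core. By coupling, the resulting law $\tilde q_z$ is within distance $3r\delta$ of $q_z$. Every class has probability at most $\delta$ under $\tilde q_z$.

Call the classes of the level-$j$ block $G^j_i$ the *children* of the level-$(j-1)$ class $i$, and put $m_j=(1-1/K)n_j/n_{j-1}$. A level-$j$ class has at most $2^{r-j}n/n_j$ descendants at level $r$.

Let $R_z$ consist of the level-$r$ classes that belong to a core, descend from a core, or descend from $z$. Under $\tilde q_z$, we always have $Y'\subseteq R_z$. The cores contribute at most $2^{r+1}n/K$ classes. Hence

$$
|R_z|\le3\cdot2^rn/K\le b \tag{D.1}
$$

for singletons $z$ in part (i), and for $z=\emptyset$ in part (ii).

We next show that, if $z=\{i_0\}$ with $i_0$ uniform on $[n_0]$, then under the ideal process every fixed $R$ satisfies

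$$
\mathbb E\frac2{2+|Y'\setminus R|}\le(r+7)\delta+\frac{2\cdot4^r|R|}n. \tag{D.2}
$$

For $j=1,\dots,r-1$, choose $i_j$ uniformly among the children of $i_{j-1}$ present at level $j$. At each step, none is present with probability at most $e^{-1/(2\delta)}\le\delta$. By symmetry among siblings, any given class is reached as $i_{r-1}$ with probability at most $n_0^{-1}\prod_{j=1}^{r-1}(2/m_j)$.

At most $4|R|/m_r$ classes at level $r-1$ have more than $m_r/4$ children in $R$. Since $n_0\prod_{j=1}^rm_j\ge2^{-r}n$, the probability of reaching one of them is at most $2\cdot4^r|R|/n$.

Any other class has at least $m_r/4$ children outside $R$. Given that it is reached, the number $T$ of these children in $Y'$ is binomial with mean at least $1/(4\delta)$. The bound $\mathbb E[1/(1+T)]\le1/\mathbb ET$ gives a contribution of at most $8\delta$. This proves (D.2).

For $Y=\{\alpha_i\}\cup Y'$ and $P\ne\emptyset$, we have

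$$
F(Y;P,R)\le\frac{2I[\alpha_i\in P]}{|P|+1+|Y'\setminus R|}+\frac{2|Y'\cap P|}{|P|}. \tag{D.3}
$$

The last term has expectation at most $2\delta$ under the ideal process. Suppose now that $Y'\sim q_{\{i_0\}}$, and that $(P,R)$ is independent of $(i_0,Y')$ with $\mathbb E|R|\le B$. Combining (D.2), (D.3) and the coupling gives

$$
\mathbb EF\le(4r+9)\delta+2\cdot4^rB/n\le\eta. \tag{D.4}
$$

**Part (i).** Let $X$ be uniform on $[K]$. Given $X=x$, let $Y=\{\alpha_1\}\cup Y'$ with $Y'\sim q_{\{x\}}$. The decision $(\{\alpha_1\},R_{\{x\}})$ costs at most $b$ by (D.1), and has accuracy at least $1-3r\delta\ge1-\eta$. The outputs of $\Phi$ do not depend on $x$, so (D.4) gives $A_\Phi(B)\le\eta$.

**Part (ii).** Let $X$ be uniform on $\{1,2\}$. Given $X=x$, use the following two components with equal probability:

$$
Y=\{\alpha_x\}\cup Y',\ \ Y'\sim q_\emptyset;\qquad\qquad Y=\{\alpha_{3-x}\}\cup Y',\ \ Y'\sim q_{\{1\}}.
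$$

The decision $(\{\alpha_x\},R_\emptyset)$ costs at most $b$ and has accuracy at least $1/2-\eta$.

Again, the outputs of $\Phi$ do not depend on $x$. On the second component, its accuracy is at most $\eta$ by (D.4). On the first, suppose that $P$ contains $j$ of the two classes $\alpha_1,\alpha_2$. Averaged over $x$, the first term of (D.3) is at most $j/(j+1)\le2/3$. The accuracy on this component is thus at most $2/3+(3r+2)\delta\le2/3+\eta$. Averaging the two components gives $A_\Phi(B)\le1/3+\eta$. ∎

## Appendix E. The optimal one-stage trade-off

We first show that one stage can approximate the weights of Algorithm 1, at a coarser resolution, for all small rejection sets simultaneously. Define

$$
w_k(U,\kappa)=\mathbb E\left[\frac{I[k\in Y]}{\kappa+|Y\setminus U|}\;\middle|\;X=x\right].
$$

**Lemma E.1.** Fix $\varepsilon\in(0,1/2]$, and let $c,K$ be positive integers. One stage of $N^4\exp(O_\varepsilon(1+\sqrt{c/K}))$ statistics yields estimates satisfying

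$$
|\hat w_k(U,\kappa)-w_k(U,\kappa)|\le\varepsilon w_k(U,\kappa)+\varepsilon/N
$$

for all posteriors, all $k$, all $|U|\le c$, and all integers $\kappa\in[K,2N]$.

*Proof.* We combine Chebyshev approximation with random projection, a standard method for bounding approximate rank. Let $s=\lceil c/\varepsilon\rceil$.

If $|Y|>s$, replacing $|Y\setminus U|$ with $|Y|$ causes a relative error of at most $\varepsilon$. These outcomes are handled by the at most $2N^2$ targets $I[k\in Y,\,|Y|>s]/(\kappa+|Y|)$.

If $|Y|\le s$, put $t=|Y\setminus U|/s\in[0,1]$. Let $T_J$ be the Chebyshev polynomial of degree $J=\lceil\max(1,\sqrt{s/K})\ln(2/\varepsilon)\rceil$, and define

$$
q_\kappa(t)=\frac{1-T_J(1-2t)/T_J(1+2\kappa/s)}{\kappa+st}.
$$

The numerator vanishes at $t=-\kappa/s$, so $q_\kappa$ is a polynomial of degree less than $J$. Moreover,

$$
T_J(1+2\kappa/s)\ge\tfrac12\big(1+2\sqrt{K/s}\big)^J\ge1/\varepsilon .
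$$

Thus $q_\kappa$ approximates $1/(\kappa+st)$ on $[0,1]$ with relative error at most $\varepsilon$. By (B.1), the absolute values of its coefficients sum to at most $2e^{2J}$.

The number $t$ is the inner product of $(|Y|/s,\mathbf 1_Y/\sqrt s)$ and $(1,-\mathbf 1_U/\sqrt s)$, both of norm at most $\sqrt2$. Taking direct sums of tensor powers gives $q_\kappa(t)=\langle\psi_Y,\zeta_{U,\kappa}\rangle$, with both norms $e^{O(J)}$.

The Johnson–Lindenstrauss lemma [18] maps any $M$ vectors of the unit ball linearly into dimension $O(\beta^{-2}\log M)$, preserving their inner products within $\beta$. Here $M\le(2N+1)2^N$. After rescaling, dimension $N^3\varepsilon^{-2}e^{O(J)}$ suffices for error $\varepsilon/N$. Use as targets the coordinates of the projected $\psi_Y$, multiplied by $I[k\in Y,\,|Y|\le s]$, for each $k$. ∎

**Proof of Theorem 3.** Put

$$
\varepsilon=\frac{\sqrt\eta}{10},\qquad c=\Big\lceil\frac b\varepsilon\Big\rceil,\qquad K=\Big\lfloor\frac{\varepsilon B}{40c}\Big\rfloor,\qquad m=\Big\lceil\frac{18Kc}\varepsilon\Big\rceil .
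$$

For large $C_0$, we have $K\ge1$ and $c+2m\le B$. Also, $c/K=O_\eta(b^2/B)$. The statistics of Lemma E.1, together with the marginals, therefore meet the bound on $d$.

The decision for $x$ is formed as follows.

1. Choose $P$ as in Property 2, with $t=3\sqrt\eta$, and put $\kappa=|P|+K$.
2. Among the sets $U$ disjoint from $P$ with $|U|\le c$, minimise the estimate of $\Psi(U)=\sum_{k\notin P\cup U}w_k(U,\kappa)$.
3. Reject $H=U\cup\{k\notin P\cup U:\hat w_k(U,\kappa)>1/m\}$.

Since $\Psi\le1$, its estimates have error at most $2\varepsilon$, and step 3 adds at most $2m$ classes. Hence $|H|\le B$. As $m\le N$, every class outside $P\cup H$ has $w_k(U,\kappa)\le3/m$.

Compare this with a decision $(P^*,R^*)$ having $|R^*|\le c$. Put $R=R^*\setminus P$ and $\alpha=1-A_x(P,R)$. We claim that

$$
1-A_x(P,H)\le3\alpha+9\varepsilon. \tag{E.1}
$$

This is trivial if $P=\emptyset$. Otherwise, (A.2) gives $\Psi(R)\le\alpha$, and so $\Psi(U)\le\alpha+4\varepsilon$.

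Write $M=\kappa+|Y\setminus U|$. Since $\Psi(U)=\mathbb E[\,|Y\setminus(P\cup U)|/M\mid x\,]$, with probability at least $1-2\Psi(U)$ we have $|Y\setminus(P\cup U)|\le M/2$. On this event,

$$
M\le2(2|P|+K)\le6K|P|.
$$

Replacing $R$ with $H$ decreases $F$ by at most $\min\{1,|(Y\cap R)\setminus H|/|P|\}$. The expected decrease is therefore at most

$$
2\Psi(U)+6K\sum_{k\in R\setminus H}w_k(U,\kappa)\le2\alpha+8\varepsilon+\frac{18Kc}m\le2\alpha+9\varepsilon .
$$

This proves (E.1).

Finally, a decision function of cost at most $b$ has $|R^*|>c$ with probability at most $\varepsilon$. Average (E.1), apply Property 2, and let the accuracy of this decision function tend to $A^*(b)\ge1-\eta$. We obtain

$$
1-A_\Phi(B)\le3(t+8\eta/t)+10\varepsilon=18\sqrt\eta. \qquad ∎
$$
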